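\documentclass[10pt, conference, twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\tE}{\tilde{E}}

\title{Secure Lossless Compression with Coded Side Information: The Single-Letter Inner Bound Can Miss Almost All of the Equivocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure lossless compression is studied when the legitimate receiver hears a helper over a private link of rate $R$, and the eavesdropper has side information of her own. The equivocation rate cannot exceed $R$. It is shown that the known single-letter inner bounds can be as loose as this limit allows: for every $R>0$, $\epsilon>0$ and $\ell$, there is a finite-alphabet source for which these bounds and their $\ell$-letter extensions give at most $\epsilon$, while $R-\epsilon$ is achievable. The example is a quantized Gaussian source that the helper observes through finite-state block fading. For long fading blocks and fine quantization, the difference between $R$ and the equivocation rate is determined within absolute constant factors, both for optimal codes and for each $\ell$-letter bound. Optimal codes are governed by the mean of the helper's signal-to-noise ratio, and the single-letter bound by its weak $L^1$ norm. Side information at the encoder is then considered for a finely quantized uniform scalar source and a Rayleigh fading eavesdropper. For low helper rates and a wide source range, coarse knowledge of her gain is shown to bring the equivocation rate close to $R$, however strong she is on average. Against a strong eavesdropper, the single-letter bound misses almost all of this benefit.
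\end{abstract}

\section{Introduction}
Suppose that a sensor (Alice) must report its measurements losslessly to an access point (Bob) over a link that an adversary (Eve) can overhear. A second sensor (Charlie) observes the same phenomenon in noise, and has a private link of rate $R$ to Bob. Each bit on this link can buy at most one bit of uncertainty at Eve. It usually buys less, since part of Charlie's message describes his own noise, and since Eve's own observation reveals part of what Alice withholds. We ask how close to $R$ the equivocation rate can be, and how much of it the known coding theorems deliver.

Prabhakaran and Ramchandran \cite{PR} found the best secrecy when Bob's side information is uncoded. G\"und\"uz, Erkip and Poor \cite{GEP} introduced the rate-limited helper, gave inner and outer bounds, and examined the value of side information at Alice, which is studied further in \cite{CK}. Tandon, Ulukus and Ramchandran \cite{TUR} solved the helper problem when Eve has no side information. Villard and Piantanida \cite{VP} added binning at Charlie, and proved that the resulting inner bound is tight when Bob's side information is uncoded or when he must also recover Charlie's source. To our knowledge, theirs is the largest published inner bound for the general problem. Single-letter random coding is known to be suboptimal in other networks, for reasons that include algebraic structure \cite{KM}, common components \cite{WKA} and the loss of correlation under long quantizers \cite{SP}; see also \cite{HLL}. These works do not address the equivocation in the present model.

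In this paper, we first let Charlie observe a Gaussian source through block fading. For every finite-state fading law, with long blocks and fine quantization, we find the portion of $R$ that fails to become equivocation, within a constant factor. We do so for optimal codes, and for the $\ell$-letter extension of the bound of \cite{VP} for each $\ell$. A heavy-tailed law then gives the largest conceivable separation, in which the bound is nearly $0$ and the optimum is nearly $R$. We next show that a separation of the same kind arises at low rates for a scalar source, when Eve's observation undergoes Rayleigh fading and Alice knows its gain approximately.

Our codes are built from familiar ingredients: spreading, maximal ratio combining \cite{TV}, and the use of the eavesdropper's deep fades \cite{GLE}. Our converses use the Gaussian strong data processing inequality \cite{EC}, whose relevance to secrecy per transmitted bit is developed in \cite{LCV}, the estimation-theoretic results of \cite{GSV,PP}, and the maximal function bound on difference quotients used in \cite{Haj}. The main new step is to show that one pair of test channels cannot profit from many scales of fading at once.

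\section{System Model}
We follow \cite{GEP}. Alice, Charlie and Eve observe $A^N$, $C^N$ and $E^N$, drawn i.i.d.\ from a distribution $p(a,c,e)$ on finite alphabets. Alice sends $J=f_A(A^N)$, which Eve also receives, and Charlie privately sends $K=f_C(C^N)$. Bob estimates $A^N$ from $(J,K)$. Information is measured in nats.

\begin{defn}
The triple $(R_A,R_C,\Delta)$ is \emph{achievable} if, for each $\epsilon>0$, some code has rates at most $R_A+\epsilon$ and $R_C+\epsilon$, error probability at most $\epsilon$, and $H(A^N|J,E^N)\geq N(\Delta-\epsilon)$. We write $\Delta^*(R)$ for the supremum of $\Delta$ over achievable triples with $R_C=R$.
\end{defn}

An \emph{$\ell$-letter pair} $(U,V)$ is the output of test channels $p(u|a^\ell)$ and $p(v|c^\ell)$ that act independently. We associate with it
\begin{align}
g&=I(A^\ell;V|U), \qquad \nu=I(C^\ell;V|A^\ell), \nonumber\\
\lambda&=I(A^\ell;E^\ell|U). \label{e:gnl}
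\end{align}
Note that $I(C^\ell;V|U)=g+\nu$. Applied to blocks of $\ell$ letters, corner point (II) of \cite[Theorem 1]{VP} states that\footnote{The criterion in \cite{VP} is symbol error rate. Concatenating blocks and adding a public Slepian-Wolf message of vanishing rate gives small block error probability at a vanishing cost in equivocation.}
\begin{equation}
(R_A,R_C,\Delta)=\Big(H(A)-\frac{g}{\ell},\ \frac{g+\nu}{\ell},\ \frac{g-\lambda}{\ell}\Big) \label{e:VP}
\end{equation}
is achievable. Hence $\nu+\lambda$ measures the part of Charlie's rate that produces no equivocation. The \emph{idle} pair, with $U=A^\ell$ and constant $V$, has $g=\nu=\lambda=0$.

\begin{defn}
The \emph{$\ell$-letter bound} $\Delta_\ell(R)$ is the supremum of the average of $(g-\lambda)/\ell$ under time sharing among finite-valued $\ell$-letter pairs, subject to the average of $(g+\nu)/\ell$ being at most $R$.
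\end{defn}

Neither the inner bound of \cite{GEP} nor that of \cite{VP} gives more than $\Delta_1(R_C)$, for any $R_A$ and even after convexification. The former requires $\Delta\leq g-\lambda$ and $R_C\geq I(C;V)\geq g+\nu$. In the lossless case, the latter requires $\Delta\leq g-\lambda$ and $\Delta\leq R_C-\nu-\lambda$. If $R_C<g+\nu$, the second quantity is at most $\frac{R_C}{g+\nu}(g-\lambda)$, which time sharing with the idle pair attains. For $R>0$ we also have
\begin{equation}
0\leq\Delta_1(R)\leq\Delta_\ell(R)\leq\sup_{k}\Delta_k(R)=\Delta^*(R)\leq R, \label{e:chain}
\end{equation}
where the equality follows from (\ref{e:VP}) in one direction, and from Fano's inequality with $(U,V)=(J,K)$ in the other.

Our sources are obtained from real random vectors $(\tA,\tC,\tE)$ with $I(\tA;\tE)<\infty$. The source $(A,C,E)$ of \emph{resolution} $n$ results from clipping each coordinate to $[-n,n]$ and rounding it down to a multiple of $2^{-n}$. These quantizers are nested and generate the Borel sets, so
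\[
\delta_n\triangleq I(\tA;\tE)-I(A;E)\downarrow 0 .
\]
Below, $\Delta^*$ and $\Delta_\ell$ always refer to the finite source. The next lemma lets us evaluate (\ref{e:gnl}) on the unquantized one.

\begin{lem}\label{l:quant}
Consider $\ell$-letter pairs for $(\tA,\tC,\tE)$.

(a) If $y\geq0$ and every finite-valued pair has $g-\lambda\leq y(\nu+\lambda)$, then $\Delta_\ell(R)\leq \frac{y}{1+y}R+\delta_n$ for all $n$ and $R$.

(b) If some pair of real random vectors has $I(\tC^\ell;V)<\infty$, $g+\nu>\ell R$ and $\nu+\lambda<\beta(g+\nu)$, then $\Delta_\ell(R)\geq(1-\beta)R$ for all large $n$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{a:quant}.
\end{IEEEproof}

\section{Coded Side Information from a Fading Helper}\label{s:helper}
Let $X,Z,Z'$ be independent standard Gaussian vectors in $\mathbb{R}^d$. Let the signal-to-noise ratio (SNR) $S\geq0$ be independent of them, take finitely many values, and have positive mean. We set
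\begin{equation}
\tA=X,\quad \tC=(S,\sqrt{S}X+Z),\quad \tE=X+Z'. \label{e:model}
\end{equation}
One letter is thus an entire fading block of length $d$.

Let $s(u)=\max\{t:P(S\geq t)\geq u\}$ for $0<u\leq1$, so that $s(\omega)$ is distributed as $S$ when $\omega$ is uniform. Define
\begin{align*}
m&=\Ex S,\qquad w=\max_{t>0}\ tP(S\geq t),\\
\Lambda_\ell&=4w+\int_{1/\ell}^1 s(u)\,du .
\end{align*}
Here $w$ is the weak $L^1$ norm of $S$. Since $s(u)\leq w/u$,
\begin{equation}
\Lambda_\ell\leq w(4+\ln\ell). \label{e:log}
\end{equation}

\begin{thm}\label{t:helper}
For the source (\ref{e:model}) and all $d$, $n$, $\ell$ and $R>0$,
\begin{align}
R-\Delta^*(R)&\geq \frac{R}{1+\sqrt{m}}-\delta_n, \label{e:c1}\\
R-\Delta_\ell(R)&\geq \frac{R}{1+\sqrt{2\Lambda_\ell}}-\delta_n. \label{e:c2}
\end{align}
Conversely, fix the law of $S$, $\ell$ and $R$. If $d$ is sufficiently large, and then $n$ is sufficiently large,
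\begin{align}
R-\Delta^*(R)&\leq 2.5R/\sqrt{m}, \label{e:a1}\\
R-\Delta_\ell(R)&\leq 10R/\sqrt{2\Lambda_\ell}. \label{e:a2}
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:helper}.
\end{IEEEproof}

The left-hand sides never exceed $R$. Apart from $\delta_n$, the theorem therefore determines $R-\Delta^*$ within a factor of $3.5$, and $R-\Delta_\ell$ within a factor of $11$.

In the code behind (\ref{e:a1}), Alice discloses everything except a small perturbation that is spread evenly over many fading blocks. Charlie combines his observations coherently before he quantizes them. He then sees the perturbation at the mean SNR, and he pays to describe only one noise vector. A single-letter pair must instead commit to an amplitude. Blocks that are too weak for this amplitude cost Charlie more rate than they return, and blocks that are too strong return only a logarithmic gain. As $m/w$ is unbounded, we obtain the following.

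\begin{cor}\label{c:max}
For every $R>0$, $\epsilon>0$ and $\ell_0$, there is a strictly positive distribution $p(a,c,e)$ on finite alphabets with
\[
\Delta_\ell(R)\leq\epsilon \ \text{ for all }\ell\leq\ell_0,\qquad \Delta^*(R)\geq R-\epsilon .
\]
\end{cor}
\begin{IEEEproof}
Take the truncated St.~Petersburg law $P(S=\kappa2^i)=2^{-i}$ for $i=1,\ldots,r$, with $P(S=0)=2^{-r}$. It has $m=\kappa r$ and $w\leq2\kappa$. By (\ref{e:log}) and (\ref{e:c2}),
\begin{equation}
\Delta_\ell(R)\leq 2R\sqrt{\kappa(4+\ln\ell)}+\delta_n, \label{e:stp}
\end{equation}
whereas (\ref{e:a1}) gives $\Delta^*(R)\geq R-2.5R/\sqrt{\kappa r}$. Choose $\kappa$ small, and then $r$, $d$ and $n$ large, in this order. The Gaussian noises make every triple $(a,c,e)$ possible.
\end{IEEEproof}

By (\ref{e:chain}), no gap can exceed $R$, and the source has to depend on $\ell_0$ when $\epsilon<R/2$. Nor can the first $\epsilon$ be replaced by zero. Indeed, $V=C$ is optimal for $R\geq H(C)$ \cite{PR,GEP}, so time sharing gives $\Delta_1(R)>0$ whenever $\Delta^*(R)>0$.

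Since the distribution is strictly positive, Alice and Charlie have no common component. The secrecy also costs almost nothing in compression. By (\ref{e:VP}), our code needs only $R_A=H(A)-R+\epsilon$, while every code needs $R_A\geq H(A)-R$. Finally, (\ref{e:stp}) shows that, as $\kappa\to0$, reaching even $R/2$ takes a number of letters exponential in $1/\kappa$. A tail of the form $P(S\geq t)\propto1/t$ arises, for example, when Charlie's position is uniform in a disc and the path loss is inverse-square.

\section{Eve's Fading State Available to Alice}\label{s:eve}
A theme of \cite{GEP} is that encoder side information can improve secrecy even when it is useless for compression. We now give an instance with coded side information in which this effect is nearly as large as possible, and yet is almost invisible in $\Delta_1$. No fading blocks are needed.

Let $X$ be uniform on $[0,L]$, let $S$ be exponential with mean $\gamma$, and let $Z,Z'$ be standard Gaussian scalars, all independent. We set
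\begin{equation}
\tC=X+Z,\qquad \tE=(S,\sqrt{S}X+Z'). \label{e:ray}
\end{equation}
Thus Eve experiences Rayleigh fading, with a mean SNR $\gamma$ times that of Charlie. Let $\hat S=2^{\lfloor\log_2S\rfloor}$ be her gain to within a factor of two. Alice is \emph{uninformed} if $\tA=X$, and \emph{informed} if $\tA=(X,\hat S)$. As Eve already knows $\hat S$, treating it as part of the source gives Alice nothing new to hide.

\begin{thm}\label{t:eve}
There is an absolute constant $c$ for which the source (\ref{e:ray}) has the following properties.

(i) If Alice is uninformed, then $\Delta^*(R)\leq R/\gamma+\delta_n$ for all $\gamma$, $L$, $n$ and $R>0$.

(ii) If Alice is informed, then $\Delta_1(R)\leq cR/\sqrt{\gamma}+\delta_n$ for all $\gamma$, $L$, $n$ and $R>0$.

(iii) If Alice is informed, then for every $\gamma$ and $\epsilon>0$ there is an $R_0>0$ such that, for sufficiently large $L$ and then sufficiently large $n$,
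\[
\Delta^*(R)\geq(1-\epsilon)R\quad\text{for all }R\leq R_0 .
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:eve}.
\end{IEEEproof}

For large $\gamma$ and $n$, the bounds in (i) and (ii) at $R=R_0$ are an arbitrarily small fraction of $R_0$. The heavy tail of Section \ref{s:helper} is now supplied by $1/S$, which has weak $L^1$ norm $1/\gamma$ and infinite mean. Alice spreads her perturbation with weights inversely proportional to Eve's gains. Charlie, who does not know these gains, simply adds up his observations.

\section{Conclusion}
We have shown that the inner bounds of \cite{GEP} and \cite{VP}, extended to any fixed number of letters, can give almost no equivocation for sources on which almost the entire private rate can be turned into equivocation. For a finely quantized Gaussian source with long fading blocks at the helper, we have determined the shortfall of optimal codes, and of each multi-letter bound, within constant factors. We have also shown that the single-letter bound can miss nearly all of the value of side information at the encoder. Our examples use large alphabets, and we have not determined how large the gap can be for small ones.

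\appendices
\section{Proof of Lemma \ref{l:quant}}\label{a:quant}
(a) A pair for the quantized source is also a pair for the unquantized one. Let $g_n,\nu_n,\lambda_n$ and $g,\nu,\lambda$ be its values on the two sources. Data processing gives $g_n\leq g$. Both $g_n+\nu_n$ and $g+\nu$ equal $H(V|U)-H(V|C^\ell)$. Furthermore,
\begin{align*}
\lambda_n&=\ell I(A;E)-I(U;E^\ell)\\
&\geq \ell I(\tA;\tE)-\ell\delta_n-I(U;\tE^\ell)=\lambda-\ell\delta_n .
\end{align*}
The hypothesis is equivalent to $g-\lambda\leq\frac{y}{1+y}(g+\nu)$. Hence $g_n-\lambda_n\leq\frac{y}{1+y}(g_n+\nu_n)+\ell\delta_n$, and we average over the time sharing.

(b) We have $g=I(\tA^\ell;V)-I(U;V)$, $g+\nu=I(\tC^\ell;V)-I(U;V)$ and $\lambda=\ell I(\tA;\tE)-I(U;\tE^\ell)$. Each term is finite, and changes arbitrarily little when $U$ and $V$ are finely quantized. We may therefore take $U$ and $V$ finite-valued.

On the quantized source, use the test channels $P(U=u|A^\ell)$ and $P(V=v|C^\ell)$. By martingale convergence, the joint law of the pair and the unquantized source converges in total variation to the original one. The conditional entropy of a variable on a fixed finite alphabet is uniformly continuous in total variation, whatever the conditioning alphabet. It also converges as the quantizer of the conditioning variable is refined. Thus $H(V|U)$, $H(V|A^\ell)$, $H(V|C^\ell)$, $H(U)$ and $H(U|E^\ell)$ tend to their unquantized values, and so do $g_n,\nu_n,\lambda_n$. For large $n$ the two strict inequalities persist. Using this pair for a fraction $\ell R/(g_n+\nu_n)$ of the time, and the idle pair otherwise, proves the claim.

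\section{Proof of Theorem \ref{t:helper}}\label{a:helper}
In this appendix, $X=(X_1,\ldots,X_\ell)$ and $T=(T_1,\ldots,T_\ell)$, where $T_j=\sqrt{S_j}X_j+Z_j$. We realize $S_j=s(\omega_j)$ with independent uniform $\omega_j$, and put $\mu=\int_{1/\ell}^1s(u)du$.

\emph{Achievability:} Let $\bar S=\frac1\ell\sum_jS_j$. Fix $t>0$, and let $\pi=P(\bar S\geq t)$ and $\theta=t\pi$. We claim that, if $\theta>0$, then
\begin{equation}
R-\Delta_\ell(R)\leq 2.49R/\sqrt{\theta} \label{e:theta}
\end{equation}
for large $d$ and then large $n$. This is trivial for $\theta<4$. Otherwise let $z=2/\sqrt\theta\leq1$.

Let $\bar X=\ell^{-1/2}\sum_jX_j$. Alice's variable $U$ consists of the residuals $X_j-\bar X/\sqrt\ell$, which are independent of $\bar X$, and of $\sqrt{1-\pi z}\,\bar X+\sqrt{\pi z}\,Z_A$, where $Z_A$ is an independent standard Gaussian vector. Each $X_j$ is then a function of $U$ plus $W/\sqrt\ell$, where $W\sim\mathcal N(0,\pi zI_d)$ is independent of $U$. Hence
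\[
\lambda=\tfrac d2\ln(1+\pi z)\leq \pi dz/2 .
\]
Charlie's variable $V$ consists of $S^\ell$ and, if $\bar S\geq t$, of
\[
\frac{\sum_j\sqrt{S_j}\,T_j}{\sqrt{\sum_jS_j}}+\frac{Z_C}{\sqrt z},
\]
where $Z_C$ is another independent standard Gaussian vector. Given $(U,S^\ell)$, this is a known vector plus $\sqrt{\bar S}\,W$ plus white noise of variance $1+1/z$. Since $\theta z^2=4$,
\begin{align*}
\nu&=\ell H(S)+\frac{\pi d}{2}\ln(1+z),\\
g&\geq\frac{\pi d}{2}\ln\Big(1+\frac{4}{1+z}\Big).
\end{align*}
So $g+\nu\geq\frac{\pi d}{2}\ln5$ and $\nu+\lambda\leq\pi dz+\ell H(S)$. As $4/\ln5<2.49$, Lemma \ref{l:quant}(b) gives (\ref{e:theta}) for large $d$.

By the law of large numbers, $\theta$ can be brought arbitrarily close to $m$ by taking $t$ just below $m$ and $\ell$ large. This proves (\ref{e:a1}).

For (\ref{e:a2}), it suffices to attain $\theta\geq\Lambda_\ell/8$. If $\mu<4w$, we use one letter with $\theta=w$, and recall that $\Delta_\ell\geq\Delta_1$. Suppose that $\mu\geq4w$. The variables $S_j1\{\omega_j>1/\ell\}$ have mean $\mu$ and lie in $[0,\ell w]$, so their average has variance at most $w\mu$. Cantelli's inequality gives $P(\bar S\geq\mu/2)\geq\mu/(\mu+4w)\geq1/2$. Thus $t=\mu/2$ yields $\theta\geq\mu/4\geq\Lambda_\ell/8$.

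\emph{Converse:} Fix a finite-valued $\ell$-letter pair and a number $k>0$. An \emph{observation at SNR} $\mathbf t\in[0,\infty)^\ell$ is $Y=(\sqrt{t_j}X_j+Z''_j)_{j\leq\ell}$, with fresh standard Gaussian noise. Let
\[
F(\mathbf t)=I(X;Y|U).
\]
Then $F$ is nondecreasing, $F(\mathbf 0)=0$ and $F(\mathbf 1)=\lambda$. It is also jointly concave. This is the result of \cite{PP} that, for a fixed input law, the mutual information across parallel Gaussian channels is concave in the vector of SNRs. (The Hessian is $-\frac12\Ex[\Phi\circ\Phi]$, where $\Phi$ is the posterior covariance and $\circ$ is the entrywise product.) Consequently, for any random SNR vector $\boldsymbol\Theta$ with $\Ex\Theta_j\leq b$ for all $j$,
\begin{equation}
\Ex F(\boldsymbol\Theta)\leq F(b\mathbf 1)\leq\max\{1,b\}\lambda. \label{e:jensen}
\end{equation}

Let $g_{\mathbf s}=I(X;V|U,S^\ell=\mathbf s)$ and $\nu_{\mathbf s}=I(T;V|X,S^\ell=\mathbf s)$. Since $S^\ell$ is independent of $(X,U)$ and is part of $\tC^\ell$,
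\begin{equation}
g\leq\Ex g_{S^\ell},\qquad \nu\geq\Ex\nu_{S^\ell}. \label{e:avg}
\end{equation}
Until we average, all quantities are conditioned on $S^\ell=\mathbf s$.

\emph{Step 1.} If $Y$ is an observation at SNR $\mathbf t\geq k\mathbf s$, then
\begin{equation}
I(X;V|U,Y)\leq I(X;V|Y)\leq\nu_{\mathbf s}/k. \label{e:sdpi}
\end{equation}
The first inequality holds because $(U,Y)-X-V$ is a Markov chain. For the second, condition on $Y=y$. The pairs of corresponding scalar coordinates of $X$ and $T$ are then independent and Gaussian, with squared correlations $s_j/(1+t_j+s_j)\leq\rho^2\triangleq1/(k+1)$. After standardizing both vectors, $X$ is a degraded version of $X^\circ=\rho T+\sqrt{1-\rho^2}\,G$, where $G$ is standard Gaussian and independent of $(T,V)$. Lieb's form of the entropy power inequality \cite{Lieb} gives
\[
h(X^\circ|V)\geq\rho^2h(T|V)+(1-\rho^2)h(G),
\]
that is, $I(X^\circ;V)\leq\rho^2I(T;V)$. Averaging over $y$,
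\[
I(X;V|Y)\leq\frac{I(T;V|Y)}{k+1}=\frac{I(X;V|Y)+\nu_{\mathbf s}}{k+1},
\]
which proves (\ref{e:sdpi}).

Taking $\mathbf t=k\mathbf s$, we get $g_{\mathbf s}\leq F(k\mathbf s)+\nu_{\mathbf s}/k$. By (\ref{e:jensen}) and (\ref{e:avg}), $g\leq\max\{1,km\}\lambda+\nu/k$. With $k=1/\sqrt m$, this gives $g-\lambda\leq\sqrt m(\nu+\lambda)$ for every $\ell$. Lemma \ref{l:quant}(a) and (\ref{e:chain}) now prove (\ref{e:c1}).

\emph{Step 2.} To prove (\ref{e:c2}), we treat the strong blocks $\mathcal B=\{j:\omega_j\leq1/\ell\}$ separately. Condition on $\omega^\ell$, and let $\tau=k\max_{j\in\mathcal B}s_j$, with $\tau=0$ if $\mathcal B$ is empty. Let $Y_0$ observe each block $j\notin\mathcal B$ at SNR $ks_j$. Let $Y_1$ and $Y_2$ be two observations of the blocks in $\mathcal B$, with independent noises and common SNR $\tau$. Writing $U'=(U,Y_0)$, we have
\begin{align}
I(X;V|U')&=I(Y_1;V|U')+I(X;V|U',Y_1) \label{e:s1}\\
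&\leq I(Y_1;Y_2|U')+I(X;V|U',Y_2) \nonumber\\
&\qquad+I(X;V|U',Y_1) \label{e:s2}\\
&\leq I(Y_1;Y_2|U')+2\nu_{\mathbf s}/k, \label{e:s3}
\end{align}
where (\ref{e:s1}) and (\ref{e:s2}) follow from the chain rule and the conditional independence of $U',Y_1,Y_2,V$ given $X$; and (\ref{e:s3}) follows from (\ref{e:sdpi}), applied to $(Y_0,Y_1)$ and to $(Y_0,Y_2)$. Therefore
\begin{equation}
g_{\mathbf s}\leq I(X;Y_0|U)+I(Y_1;Y_2|U')+2\nu_{\mathbf s}/k. \label{e:two}
\end{equation}

\emph{Step 3.} Fix $\mathcal B\neq\emptyset$ and $(\omega_j)_{j\notin\mathcal B}$, and regard $f(\tau)=I(X;Y_1|U')$ as a function of $\tau$. It is nondecreasing and grows at most logarithmically. Two observations at SNR $\tau$ are equivalent to one at SNR $2\tau$, so
\[
I(Y_1;Y_2|U')=2f(\tau)-f(2\tau).
\]
By data processing, this is also nondecreasing in $\tau$. The remaining $\omega_j$ are uniform on $(0,1/\ell]$, and $s(u)\leq w/u$. The union bound gives $P(\tau>x)\leq a/x$, where $a=k\ell w|\mathcal B|$. Thus $\tau$ is stochastically dominated by the density $a/x^2$ on $[a,\infty)$, and
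\begin{align}
\Ex[2f(\tau)-f(2\tau)]&\leq\int_a^\infty\big[2f(x)-f(2x)\big]\frac{a}{x^2}\,dx \nonumber\\
&=2a\int_a^{2a}\frac{f(x)}{x^2}\,dx\leq f(2a). \label{e:tele}
\end{align}
All scales above $2a$ cancel in (\ref{e:tele}).

\emph{Step 4.} By the chain rule, $I(X;Y_0|U)+f(2a)=F(\boldsymbol\Theta)$, where $\Theta_j=kS_j$ for $j\notin\mathcal B$ and $\Theta_j=2k\ell w|\mathcal B|$ for $j\in\mathcal B$. This also covers empty $\mathcal B$, with $f=0$. Since $\Ex[|\mathcal B|1\{j\in\mathcal B\}]\leq2/\ell$, we have $\Ex\Theta_j\leq k\Lambda_\ell$. Combining (\ref{e:jensen}), (\ref{e:avg}), (\ref{e:two}) and (\ref{e:tele}),
\[
g\leq\max\{1,k\Lambda_\ell\}\lambda+2\nu/k .
\]
With $k=\sqrt{2/\Lambda_\ell}$, this gives $g-\lambda\leq\sqrt{2\Lambda_\ell}(\nu+\lambda)$. Lemma \ref{l:quant}(a) proves (\ref{e:c2}).

\section{Proof of Theorem \ref{t:eve}}\label{a:eve}
Since $H(\hat S)<\infty$, we have $I(\tA;\tE)<\infty$ in both cases, and Lemma \ref{l:quant} applies.

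\emph{Part (i):} Fix an $\ell$-letter pair. The set $\mathcal B=\{j:S_j\geq1\}$ is independent of $(X^\ell,U)$, and Eve's observations on $\mathcal B$ can be degraded to copies of Charlie's. For each fixed $\mathcal B$, since conditioning reduces entropy,
\[
I(X^\ell;\tC_{\mathcal B}|U)\geq\sum_{j\in\mathcal B}I(X^\ell;\tC_j|U,\tC^{j-1}).
\]
Averaging gives $\lambda\geq e^{-1/\gamma}I(X^\ell;\tC^\ell|U)\geq e^{-1/\gamma}g$. We apply Lemma \ref{l:quant}(a) with $y=e^{1/\gamma}-1$, for which $y/(1+y)\leq1/\gamma$, and then (\ref{e:chain}).

\emph{Part (ii):} We may assume $\gamma\geq1$. We write $\lesssim$ for inequality up to an absolute constant. Fix a finite-valued single-letter pair, and let
\[
g_s=I(X;V|U,S=s),\quad \lambda_s=I(X;\tE|U,S=s).
\]
Given $\hat S$, the gain $S$ is independent of $(X,U,V)$. Hence $g\leq H(\hat S|U)+\Ex g_S$ and $\lambda=H(\hat S|U)+\Ex\lambda_S$, so
\begin{equation}
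g-\lambda\leq\Ex[g_S-\lambda_S],\qquad \Ex\lambda_S\leq\lambda. \label{e:red}
\end{equation}

\emph{Step 1.} After null values of $V$ are discarded, $p_v(x)=P(V=v|X=x)$ is smooth and positive on $[0,L]$, with $p_v'(x)/p_v(x)=\Ex[Z|V=v,X=x]$. A law with mean $b$ has divergence at least $b^2/2$ from $\mathcal N(0,1)$, and $\nu=I(Z;V|X)$. Therefore
\[
\Ex\sum_v\frac{p_v'(X)^2}{p_v(X)}\leq2\nu .
\]
Extend $p_v$ to an even, $2L$-periodic function. For $x\in[0,L]$, let
\[
\Gamma(v,x)=\sup_{x'\neq x}\frac{|\sqrt{p_v(x')}-\sqrt{p_v(x)}|}{|x'-x|\sqrt{p_v(x)}},
\]
and write $\Gamma=\Gamma(V,X)$. Folding $x'$ into $[0,L]$ does not increase $|x'-x|$. So $\Gamma(v,x)\sqrt{p_v(x)}$ is at most the uncentered Hardy-Littlewood maximal function of $1_{[0,L]}(\sqrt{p_v})'$ at $x$. The maximal operator is bounded on $L^2(\mathbb R)$ \cite[Ch.~I]{Stein}, and $X$ is uniform. Summing over $v$ gives
\begin{equation}
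\Ex\Gamma^2\lesssim\nu. \label{e:max}
\end{equation}

\emph{Step 2.} Condition on $S=s$. Eve's observation is equivalent to $Y=X+\xi/\sqrt s$. Let $X'=Y+\xi'/\sqrt s$, where $\xi,\xi'$ are independent standard Gaussians, independent of $(X,U,V)$. Let $\hat X=\Ex[X|U,Y]$. Mutual information is half the integral of the minimum mean square error over the SNR \cite{GSV}, and this error is nonincreasing. Hence
\begin{equation}
s\,\Ex(X-\hat X)^2\leq2\lambda_s. \label{e:mmse}
\end{equation}
Let $q_v=\Ex[p_v(X')|Y]$, and let $r_v$ be the point of $[q_v/4,4q_v]$ nearest to $p_v(\hat X)$. With $D(p,r)=p\ln(p/r)-p+r$,
\begin{equation}
g_s-\lambda_s\leq I(X;V|U,Y)\leq\Ex\sum_vD(p_v(X),r_v). \label{e:var}
\end{equation}
The last step holds because $r_v$ is a function of $(U,Y)$, and the best such function, $\Ex[p_v(X)|U,Y]$, gives equality. We abbreviate $p=p_v(X)$, $q=q_v$ and $r=r_v$, and split the right side of (\ref{e:var}) into three parts.

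\emph{Case $q/4\leq p\leq4q$.} Here $p/r\in[1/16,16]$, so $D(p,r)\lesssim(\sqrt p-\sqrt r)^2\leq9p$. Also, $r$ lies between $p$ and $p_v(\hat X)$, so $(\sqrt p-\sqrt r)^2\leq p\,\Gamma(v,X)^2(X-\hat X)^2$. By (\ref{e:mmse}), for any $\eta>0$, this part is at most a constant times
\begin{equation}
\Ex\min\{1,\Gamma^2(X-\hat X)^2\}\leq2\eta\lambda_s+P(s<\Gamma^2/\eta). \label{e:p1}
\end{equation}

\emph{Case $p<q/4$.} Here
\[
D(p,r)\leq4q\leq8\,\Ex\big[p_v(X')1\{p_v(X')\geq q/2\}\,\big|\,X,Y\big].
\]
This part is thus at most $8\sum_v\Ex[p_v(X')1\{p_v(X)<p_v(X')/2\}]$. The reflected Gaussian kernel on $[0,L]$ is symmetric, so $X$ and the folded $X'$ are exchangeable. After exchanging them, the bound becomes
\begin{equation}
8P\Big(p_V(X')<\frac{p_V(X)}2\Big)\leq8P\big(s<16\Gamma^2(\xi+\xi')^2\big), \label{e:p2}
\end{equation}
since the event on the left forces $\Gamma|X'-X|>1-1/\sqrt2>1/4$.

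\emph{Case $p>4q$.} Here $D(p,r)\leq p\ln(4p/q)$. Put $b=\Gamma(v,X)/\sqrt s$ and $\chi=1+|\xi|$. By the definition of $\Gamma$ and Jensen's inequality,
\[
q/p\geq\Ex_{\xi'}(1-b|\xi+\xi'|)_+^2\geq(1-b\chi)_+^2 .
\]
So this case requires $2b\chi>1$. Restricting the expectation to $|\xi+\xi'|\leq1/(2b\chi)<1$ gives $q/p\geq\phi(\chi)/(4b\chi)$, where $\phi$ is the standard Gaussian density. Hence $\ln(4p/q)\leq4\chi^2+\ln(2b\chi)$, and this part is at most
\begin{equation}
\Ex\Big[\Big(4\chi^2+\frac12\ln\frac{4\Gamma^2\chi^2}{s}\Big)1\{s<4\Gamma^2\chi^2\}\Big]. \label{e:p3}
\end{equation}

\emph{Step 3.} The variables $\Gamma,\xi,\xi'$ are independent, and their laws do not depend on $s$. Integrated over $s\in(0,\infty)$, the probability in (\ref{e:p1}) gives $\Ex\Gamma^2/\eta$, the bound (\ref{e:p2}) gives $256\,\Ex\Gamma^2$, and (\ref{e:p3}) gives $\Ex[16\chi^4+2\chi^2]\,\Ex\Gamma^2$. The density of $S$ is at most $1/\gamma$. From (\ref{e:red}), (\ref{e:max}) and (\ref{e:var}), we obtain
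\[
g-\lambda\lesssim\eta\lambda+(1+1/\eta)\nu/\gamma .
\]
Choosing $\eta=1/\sqrt\gamma$ and applying Lemma \ref{l:quant}(a) proves (ii).

\emph{Part (iii):} Fix $\tau>0$, and let $a_j=1\{\hat S_j\geq\tau\}/\hat S_j$ and $\alpha=\Ex a_1$. Since $\Ex[1/S]=\infty$, we have $\alpha\to\infty$ as $\tau\to0$. With independent $\zeta\sim\mathcal N(0,1/(\ell\alpha))$ and $Z_C\sim\mathcal N(0,1)$, let
\[
U=(\hat S^\ell,\ X^\ell+\zeta a^\ell),\qquad V=\ell^{-1/2}\sum_j\tC_j+Z_C .
\]
Then $\nu=\frac12\ln2$. Given $(U,S^\ell)$, Eve sees a known vector plus the signal $(-\zeta\sqrt{S_j}a_j)_j$ in unit noise. Mutual information is at most half the signal energy, and $S_ja_j^2\leq2a_j$. Hence
\[
\lambda\leq\tfrac12\Ex\zeta^2\sum_j\Ex[S_ja_j^2]\leq1 .
\]

Given $U$, the variable $V$ is a constant plus $-\sqrt\ell\,\bar a\zeta$ plus noise of variance $2$, where $\bar a=\frac1\ell\sum_ja_j$. The conditional law of $\zeta$ is its Gaussian prior, restricted to the interval of values compatible with $X^\ell\in[0,L]^\ell$. As $L\to\infty$, the endpoints of this interval tend to $\pm\infty$ in probability. Lower semicontinuity of mutual information and Fatou's lemma give
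\[
\liminf_{L\to\infty}g\geq\Ex\,\tfrac12\ln\big(1+\bar a^2/(2\alpha)\big).
\]
By the law of large numbers, the right side exceeds $\frac12\ln(1+\alpha/3)$ for large $\ell$. Choosing $\tau$, $\ell$ and $L$ in this order, we obtain $g>\max\{1,2/\epsilon\}$, while $\nu+\lambda<2$. Lemma \ref{l:quant}(b) proves (iii) at $R_0=1/\ell$, and time sharing with the idle pair extends it to all smaller rates.

\begin{thebibliography}{99}
\bibitem{PR} V. Prabhakaran and K. Ramchandran, ``On secure distributed source coding,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007.
\bibitem{GEP} D. G\"und\"uz, E. Erkip and H. V. Poor, ``Secure lossless compression with side information,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2008, arXiv:0803.1195.
\bibitem{CK} Y.-K. Chia and K. Kittichokechai, ``On secure source coding with side information at the encoder,'' arXiv:1307.0974, 2013.
\bibitem{TUR} R. Tandon, S. Ulukus and K. Ramchandran, ``Secure source coding with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
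\bibitem{VP} J. Villard and P. Piantanida, ``Secure multiterminal source coding with side information at the eavesdropper,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013, arXiv:1105.1658.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{WKA} A. B. Wagner, B. G. Kelly and Y. Altu\u{g}, ``Distributed rate-distortion with common components,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{SP} F. Shirani and S. S. Pradhan, ``On the sub-optimality of single-letter coding over networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{HLL} M. Huang, Y. Liu and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
\bibitem{TV} D. Tse and P. Viswanath, \emph{Fundamentals of Wireless Communication}. Cambridge Univ. Press, 2005.
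\bibitem{GLE} P. K. Gopala, L. Lai and H. El Gamal, ``On the secrecy capacity of fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{EC} E. Erkip and T. M. Cover, ``The efficiency of investment information,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{LCV} J. Liu, P. Cuff and S. Verd\'u, ``Key capacity for product sources with application to stationary Gaussian processes,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009, arXiv:0903.1945.
\bibitem{Haj} P. Haj\l asz, ``Sobolev spaces on an arbitrary metric space,'' \emph{Potential Anal.}, vol. 5, 1996.
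\bibitem{Lieb} E. H. Lieb, ``Proof of an entropy conjecture of Wehrl,'' \emph{Commun. Math. Phys.}, vol. 62, 1978.
\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.
\end{thebibliography}

\end{document}
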